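\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{When Does Bayesian Learning Survive Time-Consistent Ambiguity?\\ Sharp Integral Tests and Robust Growth Rates}
\author{Claude}
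\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a Bayesian investor still learns the unknown drift of a Brownian market once her ambiguity is made time consistent. Consider any set of priors whose mass does not escape to infinity, and let $m(r)$ be the least mass they give to a ball of radius $r$ centred in a given bounded region. We prove that learning survives, stably under small translations of the priors, if and only if $\int_0^1\log\log(e/m(r))\dd r<\infty$ for every such region. Around a sub-Gaussian prior with a continuous positive density, we classify small Wasserstein and $\phi$-divergence balls. Wasserstein and Kullback--Leibler balls reduce the robust logarithmic growth rate to zero, however small the radius, whereas reverse Kullback--Leibler balls do not. For ambiguity of nonincreasing radius $\eps(t)$ around the posterior mean of such a prior, the exact test is $\int^\infty\eps(t)\dd t/t<\infty$. We also compute the robust growth rate in the joint limit of small ambiguity and long horizon, for this model and, under a Gaussian bound on the density, for Wasserstein balls of finite order.

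\noindent\textbf{Keywords}: Robust portfolio optimization, Bayesian learning, Time consistency, Rectangular ambiguity, Wasserstein distance, Long-run growth.

\noindent\textbf{MSC codes}: 91G10, 93E20, 62F15, 62F35.
\end{abstract}

\section{Introduction}\label{sec:intro}

An investor who does not know the drift of risky assets can learn it from prices. This Bayesian version of Merton's problem is well understood; see \citet{BW96}, \citet{KZ01} and \citet{BGP19}. In particular, a logarithmic investor achieves in the long run the growth rate of one who knows the drift. If she also distrusts her prior, she would like her criterion to be robust and time consistent, and she would like to keep learning.

Two recent models pursue these aims differently. \citet{BCLL25} surround the prior by a Wasserstein ball. They accept a pre-committed solution, arguing that time-consistent formulations are too pessimistic. \citet{LLM26} surround the Bayesian estimator by a ball of decreasing radius $\eps(t)$. They obtain time consistency through a feedback-type ambiguity set and solve the finite-horizon problem for exponential utility. This leaves two questions. How fast must $\eps(t)$ decrease if learning is to be preserved? Which sets of priors can be turned into feedback-type sets without losing it?

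It is tempting to answer that ambiguity about the current drift only has to vanish. This is false, because the ambiguity set is centred at an estimator which the adversary influences. A distortion of the drift enters the data and shifts the estimator, and the next distortion starts from the shifted position. Distortions of size $\eps(t)$ move the estimator at speed $\eps(t)/t$, so their effects accumulate in logarithmic time. We say that \emph{learning survives} if, after a long price history, all admissible models agree that the average return will stay near its present value (Definition~\ref{def:survive}).

We make three contributions. First, we characterize the sets of priors for which robustness, time consistency and learning are compatible. Let $\cM$ be any set of priors whose mass does not escape to infinity, and let $m_N(r)$ be the least mass they give to a ball of radius $r$ with centre of norm at most $N$. Theorem~\ref{thm:loglog} shows that learning survives everywhere for the time-consistent version of $\cM$, enlarged by small translations, if and only if
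\begin{equation}\tag{LL}\label{eq:LL}
\int_0^1\log\log\frac{e}{m_N(r)}\dd r<\infty\qquad\text{for every }N.
\end{equation}
Without time consistency, $m_N(r)>0$ is enough. With it, three priors of full support can already destroy learning (Example~\ref{ex:three}).

Second, we settle the standard specifications around a sub-Gaussian prior with a continuous positive density. For the feedback set of \citet{LLM26}, the robust logarithmic growth rate is positive if $\int^\infty\eps(t)\dd t/t<\infty$ and zero otherwise (Theorem~\ref{thm:dini}). For time-consistent Wasserstein balls of priors it is always zero. For $\phi$-divergence balls of radius less than $\phi(0)$, with $d$ assets, it is positive exactly when
\[
\int^\infty\frac{\mathrm{d}t}{t\,\phi(e^{-t})^{1/d}}<\infty
\]
(Theorem~\ref{thm:balls}). Thus Kullback--Leibler, Hellinger and total variation balls fail, and reverse Kullback--Leibler balls pass.

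Third, we find the exact robust growth rate when ambiguity is small and the horizon $T$ is long. For the same priors, posterior ambiguity acts as a shrinkage of the true drift by $\int_1^T\eps(t)\dd t/t$ (Theorem~\ref{thm:rate}). If the density $f$ also has a Gaussian upper bound, a $p$-Wasserstein ball of radius $\eta$, $p<\infty$, acts as a displacement of length $\eta^{p/(d+p)}\log T$ in a metric proportional to $f^{1/(d+p)}|\mathrm{d}y|$ (Theorem~\ref{thm:wass}). The pre-committed growth rate tends to the Bayesian one in the same limit, so this formula gives the price of time consistency.

Several lines of work are related to ours. Time consistency through rectangularity is due to \citet{CE02} and \citet{ES03}, and the latter paper describes the rectangular enlargement of a set of priors. \citet{M02}, \citet{ES07}, \citet{MM19} and \citet{MN20} give conditions under which ambiguity fades along the observed data. Our question concerns the whole future under every law of the enlarged set, and fading does not decide it. \citet{BCCCJ19} combine learning with a recursive adversary through confidence regions, and \citet{Y26} compares updated ambiguity sets with freshly constructed ones. We know of no earlier necessary and sufficient condition for learning to survive rectangular enlargement.

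Some of our tools have known origins. Uniform lower bounds on prior mass were used for uniform consistency by \citet{DF90}. The idea of defeating a posterior by emptying a small ball of the prior appears in \citet{OS17}. The integral in \eqref{eq:LL} has the same form as the one in the log-log theorem of \citet{L40}, which we do not use.

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:motion} determines how far the adversary can move the estimator. Section~\ref{sec:tests} proves the two integral tests. Section~\ref{sec:examples} treats Wasserstein and divergence balls, and Section~\ref{sec:conclusion} concludes.

\section{Robust Bayesian Growth Problem}\label{sec:setup}

We write $D(y,r)$ and $\bar D(y,r)$ for open and closed Euclidean balls in $\mR^d$. A nonnegative function $g$ is called \emph{Dini} if $\int_1^\infty g(t)\dd t/t<\infty$.

\subsection{Financial Market and Bayesian Estimation}

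The interest rate is zero, and $d$ stock prices satisfy $\mathrm{d}S_t=\operatorname{diag}(S_t)\Sigma^{1/2}\dd Y_t$ with a known positive definite matrix $\Sigma$. In the nominal model $Y_t-\theta t$ is a Brownian motion independent of the unobserved vector $\theta$, which has law $\mu$. As in \citet{LLM26}, we assume throughout that $\mu$ is sub-Gaussian: $\int e^{\gamma|z|^2}\mu(\mathrm{d}z)<\infty$ for some $\gamma>0$.

The investor observes the filtration $(\cF_t)$ of $Y$. The average return $M_t:=Y_t/t$ is a sufficient statistic. For an arbitrary prior $\nu$ and $t>0$, put
\[
\ell^\nu(t,y):=-\log\int e^{-t|z-y|^2/2}\,\nu(\mathrm{d}z)\ge0 .
\]
The posterior given $M_t=y$ and the Bayesian estimator are
\[
\nu_{t,y}(\mathrm{d}z)=e^{\ell^\nu(t,y)-t|z-y|^2/2}\,\nu(\mathrm{d}z),\qquad
\beta^\nu(t,y)=\int z\,\nu_{t,y}(\mathrm{d}z)=y-\frac1t\nabla_y\ell^\nu(t,y).
\]
We omit the superscript when $\nu=\mu$. The following estimate is familiar in empirical Bayes theory; see \citet{JZ09}.

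\begin{lemma}\label{lem:jensen}
For every prior $\nu$, all $t,r>0$ and $y\in\mR^d$,
\[
|\beta^\nu(t,y)-y|^2\le\int|z-y|^2\,\nu_{t,y}(\mathrm{d}z)\le\frac{2\ell^\nu(t,y)}t\le r^2+\frac2t\log\frac1{\nu(D(y,r))}.
\]
\end{lemma}
\begin{proof}
The first two inequalities are Jensen's, since $\int e^{t|z-y|^2/2}\nu_{t,y}(\mathrm{d}z)=e^{\ell^\nu(t,y)}$. For the third, restrict the integral defining $\ell^\nu$ to $D(y,r)$.
\end{proof}

It follows that
\begin{equation}\label{eq:supp}
\ell(t,y')/t\to0\quad\text{as }t\to\infty\text{ and }y'\to y,\qquad\text{for each }y\in\supp\mu .
\end{equation}

\subsection{Ambiguity Setup}

The investor starts from a state $(t_0,y_0)$, meaning that $Y_{t_0}=t_0y_0$. A \emph{feedback set} assigns to each state a nonempty closed convex set $\cB(t,y)$ of possible drifts. We study two kinds.

\begin{example}[Posterior ambiguity]\label{ex:post}
For a nonincreasing function $\eps:[0,\infty)\to[0,\infty)$, let
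\[
\cB^\eps(t,y):=\bar D(\beta(t,y),\eps(t)).
\]
This is the feedback set of \citet{LLM26}, with drifts measured in the Mahalanobis norm. Here we allow any $t_0\ge0$.
\end{example}

\begin{example}[Time-consistent prior ambiguity]\label{ex:prior}
Let $\cM$ be a nonempty set of priors whose mass does not escape to infinity, in the sense that
\begin{equation}\label{eq:escape}
\inf_{\nu\in\cM}\nu(D(0,R))>0\qquad\text{for some }R .
\end{equation}
Put
\[
\cB^\cM(t,y):=\overline{\operatorname{conv}}\,\{\beta^\nu(t,y):\nu\in\cM\}.
\]
This is the smallest feedback set that contains all the Bayesian models of $\cM$, and it is the continuous-time form of the rectangular enlargement of \citet{ES03}. Here we always take $t_0>0$, so the investor has some price history, however short.
\end{example}

In both cases $|b|\le C_T(1+t|y|)$ for $b\in\cB(t,y)$ and $t_0<t\le T$. For $t_0>0$, use Lemma~\ref{lem:jensen} with $r=|y|+R$. For $t_0=0$, the variational inequality for the relative entropy $H$ gives
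\[
\gamma|\beta|^2\le\log\int e^{\gamma|z|^2}\mu(\mathrm{d}z)+H(\mu_{t,y}\,|\,\mu)\le t|y||\beta|+C_T(1+t|y|).
\]

A \emph{model} is a progressively measurable functional $b$ of the path with $b_t\in\cB(t,M_t)$. By the linear growth bound and Girsanov's theorem \citep[Corollary~3.5.16]{KS91}, there is a unique law $\mP^b$ under which $\mathrm{d}Y_t=b_t\dd t+\mathrm{d}W_t$ for a Brownian motion $W$. On bounded time intervals $Y$ has moments of all orders. We write $\mP^b_{\tau,y}$ when the initial state is $(\tau,y)$. The class of models is stable under conditioning and under pasting at stopping times, which is the source of time consistency.

The model $b_t=\beta^\nu(t,M_t)$ is the Bayesian model with $\theta\sim\nu_{t_0,y_0}$, and then $b_t$ is the conditional mean of $\theta$. For $\nu=\mu$ we denote it by $\mP$. We write $\mu_0:=\mu_{t_0,y_0}$, with $\mu_0=\mu$ if $t_0=0$. Under $\mP$ we have $M_t\to\theta$ almost surely. Under every model,
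\begin{equation}\label{eq:M}
\mathrm{d}M_t=(b_t-M_t)\frac{\mathrm{d}t}t+\frac{\mathrm{d}W_t}t,\qquad
\E^b[\xi_\tau^2]\le\frac{4d}\tau,\quad\text{where }\xi_\tau:=\sup_{t\ge\tau}\Big|\int_\tau^t\frac{\mathrm{d}W_s}s\Big| .
\end{equation}

\begin{definition}\label{def:survive}
\emph{Learning survives at $y\in\mR^d$} if, for every $\kappa>0$,
\[
\sup_b\,\mP^b_{\tau,y'}\Big(\sup_{t\ge\tau}|M_t-y|>\kappa\Big)\longrightarrow0\qquad\text{as }\tau\to\infty\text{ and }y'\to y .
\]
\end{definition}

\subsection{Robust Wealth Dynamics and Optimization Problem}

A strategy is a progressively measurable $\pi$ with $\E^b\int_{t_0}^T|\pi_t|^2\dd t<\infty$ for every model. The fractions of wealth in the stocks are $\Sigma^{-1/2}\pi_t$, so $\mathrm{d}X^\pi_t=X^\pi_t\,\pi_t\cdot\mathrm{d}Y_t$, and we take $X^\pi_{t_0}=1$. The robust value is
\begin{equation}\label{eq:value}
V_T:=\sup_\pi\inf_b\E^b[\log X_T^\pi]=\sup_\pi\inf_b\E^b\int_{t_0}^T\Big(\pi_t\cdot b_t-\frac12|\pi_t|^2\Big)\dd t\ \ge0 ,
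\end{equation}
and $V_T/T$ is the robust growth rate.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] With $C$ depending only on $d$ and the initial state,
\[
\frac{T^2}{2(1+T)}\inf_b\E^b|M_T|^2-C\log(2+T)\le V_T\le\frac12\inf_b\E^b\int_{t_0}^T|b_t|^2\dd t .
\]
The same holds if $b$ ranges over any subclass of models, here and in \eqref{eq:value}.
\item[(ii)] If learning survives at some $y\ne0$, then $\liminf_{T\to\infty}V_T/T>0$.
\item[(iii)] Let $\cB_n$ be feedback sets with a common linear growth bound. Suppose that $\sup_{b\in\cB_n(t,y)}|b-\beta(t,y)|\to0$ at every state. Then $\mP^b\to\mP$ in total variation on each $\cF_\tau$, uniformly over the models of $\cB_n$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The upper bound follows from $\pi\cdot b-|\pi|^2/2\le|b|^2/2$. For the lower bound take $\pi_t=Y_t/(1+t)$, the Bayesian strategy for a standard Gaussian prior. By It\^o's formula,
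\[
\mathrm{d}\log X^\pi_t=\mathrm{d}\Big(\frac{|Y_t|^2}{2(1+t)}-\frac d2\log(1+t)\Big).
\]

(ii) Choose $\tau>t_0$ and an open ball $U\ni y$ such that, from each state in $\{\tau\}\times U$, every model keeps $|M_t|\ge|y|/2$ forever with probability at least $1/2$. Let $\mathbb Q$ be the law with zero drift. On $\cF_\tau$ we have $H(\mathbb Q\,|\,\mP^b)=\frac12\E^{\mathbb Q}\int_{t_0}^\tau|b_t|^2\dd t\le C$, uniformly in $b$. Hence
\[
\mathbb Q(M_\tau\in U)\log\frac1{\mP^b(M_\tau\in U)}\le C+\log2 .
\]
So $\inf_b\mP^b(M_\tau\in U)>0$, and (i) applies.

(iii) On $\cF_\tau$ we have $H(\mP\,|\,\mP^b)=\frac12\E\int_{t_0}^\tau|b_t-\beta(t,M_t)|^2\dd t$. Use dominated convergence and Pinsker's inequality.
\end{proof}

\section{Motion of the Estimator under Ambiguity}\label{sec:motion}

By \eqref{eq:M}, the average return moves with velocity $(b_t-M_t)/t$, up to a small noise. We first relate this velocity to the mass of the priors. We then bound the total displacement from above and construct models that realize it.

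\subsection{Prior Mass and Posterior Bias}

For a set $\cM$ satisfying \eqref{eq:escape}, define
\[
m_N(r):=\inf\nu(D(y,r)),\qquad \Delta_N(t):=\sup|\beta^\nu(t,y)-y|,\qquad\lambda_N(t):=\sup\sqrt{2\ell^\nu(t,y)/t},
\]
where the extrema are over $\nu\in\cM$ and $|y|\le N$. By Lemma~\ref{lem:jensen}, $\Delta_N\le\lambda_N$, and $\lambda_N$ is bounded on $[1,\infty)$. We say that $\mu$ satisfies \eqref{eq:LL} if $\{\mu\}$ does. This holds whenever $\mu$ has a continuous positive density.

\begin{lemma}\label{lem:LL}
If \eqref{eq:LL} holds, then each $\lambda_N$ is Dini and tends to zero. Conversely, if each $\Delta_N$ is Dini, then \eqref{eq:LL} holds.
\end{lemma}
\begin{proof}
Let $\omega_N(t)$ be the length of $\{r\in(0,1):\log(e/m_N(r))>t\}$. This set is empty or an interval starting at $0$, and $\omega_N$ is nonincreasing. By Fubini's theorem,
\begin{equation}\label{eq:omega}
\int_0^1\log\log\frac e{m_N(r)}\dd r=\int_1^\infty\omega_N(t)\frac{\mathrm{d}t}t .
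\end{equation}
Assume \eqref{eq:LL}, so that $\omega_N\to0$. For large $t$, let $r\downarrow\omega_N(\sqrt t)$ in Lemma~\ref{lem:jensen}. This gives $\lambda_N(t)\le\omega_N(\sqrt t)+\sqrt2\,t^{-1/4}$, which proves the first assertion.

For the converse, let $\nu\in\cM$ and $|y|\le N$. Take $t$ so large that $h:=\sqrt{2\log(4d)/t}\le1$, and put $\Delta:=\Delta_{N+1}(t)$. Since $|\nabla_y\ell^\nu|\le t\Delta$ on $\bar D(0,N+1)$, every unit vector $u$ satisfies
\[
\int e^{thu\cdot(z-y)}\nu_{t,y}(\mathrm{d}z)=e^{th^2/2+\ell^\nu(t,y)-\ell^\nu(t,y+hu)}\le e^{th^2/2+th\Delta}.
\]
By Markov's inequality, $\nu_{t,y}\{u\cdot(z-y)\ge\Delta+h\}\le e^{-th^2/2}=1/(4d)$. Using the $2d$ coordinate directions, we get $\nu_{t,y}(D(y,r_t))\ge1/2$ for $r_t:=\sqrt d\,(\Delta+h)$. Therefore
\[
\nu(D(y,r_t))\ge\tfrac12e^{-\ell^\nu(t,y)}\ge\tfrac12e^{-t\lambda_N(t)^2/2}.
\]
As $\lambda_N$ is bounded, $\omega_N(Ct)\le r_t$ for some constant $C$. Hence $\omega_N$ is Dini.
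\end{proof}

\subsection{A Displacement Bound for Arbitrary Priors}

For an irregular prior the bias $\beta(t,y)-y$ need not be Dini. It is a gradient, however, and this prevents it from amplifying the adversary's distortions.

\begin{proposition}[Displacement bound]\label{prop:energy}
For every model of $\cB^\eps$, every state $(\tau,y)$ with $\tau>0$, and every $T\in(\tau,\infty]$,
\[
\bigg(\E^b_{\tau,y}\Big[\Big(\int_\tau^T|b_t-M_t|\frac{\mathrm{d}t}t\Big)^2\Big]\bigg)^{1/2}\le\int_\tau^T\eps(t)\frac{\mathrm{d}t}t+\eps(\tau)+2\sqrt{\frac{d+\ell(\tau,y)}\tau}.
\]
\end{proposition}
\begin{proof}
By monotone convergence we may take $T<\infty$. The function $F(t,x)=\int e^{z\cdot x-t|z|^2/2}\mu(\mathrm{d}z)$ solves the backward heat equation. Writing $\beta_t=\beta(t,M_t)$, we thus have $\mathrm{d}\log F(t,Y_t)=\beta_t\cdot\mathrm{d}Y_t-\frac12|\beta_t|^2\dd t$. Since $\ell(t,M_t)=|Y_t|^2/(2t)-\log F(t,Y_t)$, It\^o's formula yields
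\begin{equation}\label{eq:energy}
\mathrm{d}\ell(t,M_t)=\frac12\Big(|b_t-\beta_t|^2-|b_t-M_t|^2+\frac dt\Big)\dd t+(M_t-\beta_t)\cdot\mathrm{d}W_t .
\end{equation}
Put $k:=\sqrt{d+\ell(\tau,y)}$, $I:=\int_\tau^T\eps(t)\dd t/t$, and
\[
h(t):=\tau\eps(\tau)+\int_\tau^t\eps(s)\dd s+k\sqrt t\ \ge\ t\eps(t)+k\sqrt t .
\]
Apply the product rule to $\ell(t,M_t)/h(t)$. As $\ell\ge0$ and $h$ is increasing, \eqref{eq:energy} gives
\[
\E^b_{\tau,y}\int_\tau^T\frac{|b_t-M_t|^2}{h(t)}\dd t\le\frac{2\ell(\tau,y)}{k\sqrt\tau}+\int_\tau^T\frac{\eps(t)^2+d/t}{h(t)}\dd t\le I+\frac{2k}{\sqrt\tau}.
\]
By Fubini's theorem, $\int_\tau^Th(t)t^{-2}\dd t\le\eps(\tau)+I+2k/\sqrt\tau$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Steering the Estimator}

Let $c:\mR^d\to(0,\infty)$ be continuous. The $c$-length of a path $x$ is $\int|\dot x|/c(x)$, and $d_c$ denotes the associated distance. For $\rho\in[0,\infty]$ define
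\[
\psi_\rho(y):=\inf\{|z|:d_c(y,z)\le\rho\},\qquad\Gamma_c(\rho):=\frac12\int\psi_\rho(y)^2\,\mu_0(\mathrm{d}y).
\]
The distance $d_c(y,\bar D(0,s))$ is continuous in $(y,s)$ and strictly decreasing in $s\in[0,|y|]$. Hence $\psi_\rho(y)$ is jointly continuous. As $\psi_\rho(y)\le|y|$, the function $\Gamma_c$ is continuous too. Note that $\Gamma_c(0)=\frac12\int|y|^2\mu_0(\mathrm{d}y)$ is the Bayesian growth rate and that $\Gamma_c(\infty)=0$.

\begin{proposition}[Steering]\label{prop:steer}
Assume that $\mu$ satisfies \eqref{eq:LL}. Let $\cB_n$ be feedback sets containing $\beta$, with values $V^n$, and let $T_n\to\infty$. Suppose that for each $N$ there are Borel functions $v_n:[1,\infty)\to[0,1]$ such that
\begin{gather*}
\bar D\big(\beta(t,y),c(y)v_n(t)\big)\subset\cB_n(t,y)\qquad\text{for }t\ge1,\ |y|\le N,\\
\liminf_{n\to\infty}\int_\tau^{T_n/\tau}v_n(t)\frac{\mathrm{d}t}t\ge\rho\qquad\text{for every }\tau\ge1 .
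\end{gather*}
Then $\limsup_nV^n_{T_n}/T_n\le\Gamma_c(\rho)$. If $\cB_n$ and $v_n$ do not depend on $n$ and $\rho=\infty$, then learning survives at no point.
\end{proposition}
\begin{proof}
For $\rho=0$, use the nominal model in Lemma~\ref{lem:basic}(i). Let $\rho>0$, and fix $\kappa\in(0,1)$ and $N_0>0$.

\noindent\textbf{Step 1: Choice of paths.} For each $y\in\bar D(0,N_0)$ choose $a_y\in(0,1)$ and a polygonal path from $y$ of $c$-length less than $a_y\rho$, whose endpoint has norm at most $\psi_\rho(y)+\kappa$. Choose $\zeta_y\in(0,\kappa)$ so small that
\begin{itemize}
\item $c(x')\ge a_yc(x)$ whenever $x$ is on the path and $|x'-x|\le\zeta_y$;
\item $|\psi_\rho-\psi_\rho(y)|\le\kappa$ on $D(y,\zeta_y)$.
\end{itemize}
By compactness, $\bar D(0,N_0)$ has a finite Borel partition into sets $A_j\subset D(y_j,\zeta_j/2)$, where we write $\zeta_j,a_j$ for $\zeta_{y_j},a_{y_j}$. Choose $N$ so that the corresponding paths lie in $D(0,N-1)$, and take the functions $v_n$ for this $N$.

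\noindent\textbf{Step 2: The model.} Fix $\tau>\max(1,t_0)$. Let $x^j_t$ start from $y_j$ at time $\tau$, follow its path at speed $a_jc(x^j_t)v_n(t)/t$, and rest at the endpoint. For large $n$ it arrives before $T_n/\tau$. On $\{M_\tau\in A_j\}$ set
\[
\sigma:=\frac{T_n}\tau\wedge\inf\{t\ge\tau:|M_t-x_t^j|\ge\zeta_j\},\qquad b_t:=\beta(t,M_t)+t\dot x^j_t\quad\text{for }\tau\le t<\sigma .
\]
In all other cases set $b_t:=\beta(t,M_t)$. By Step 1, this is a model of $\cB_n$. Let $\lambda_N$ be defined from $\{\mu\}$. By \eqref{eq:M},
\begin{equation}\label{eq:track}
|M_t-x_t^j|\le\frac{\zeta_j}2+\int_\tau^\infty\lambda_N(s)\frac{\mathrm{d}s}s+\xi_\tau\qquad\text{for }\tau\le t\le\sigma .
\end{equation}
By Lemma~\ref{lem:LL}, the probability that $|M_\tau|\le N_0$ and $\sigma<T_n/\tau$ is therefore at most $q(\tau)$, where $q(\tau)\to0$ does not depend on $n$. If instead $\sigma=T_n/\tau$, then $|M_\sigma|\le\psi_\rho(M_\tau)+3\kappa$.

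\noindent\textbf{Step 3: The value.} After $\sigma$ the model is the nominal one, started from $(\sigma,M_\sigma)$. Put $\bar\lambda:=\sup_{s\ge\tau}\lambda_N(s)$. By Lemma~\ref{lem:jensen}, $\E^b[|b_t|^2\,|\,\cF_\sigma]\le(|M_\sigma|+\bar\lambda)^2$ for $t\ge\sigma$. Hence, for $t\ge T_n/\tau$,
\[
\E^b|b_t|^2\le\E\big[(\psi_\rho(M_\tau)+3\kappa+\bar\lambda)^2;|M_\tau|\le N_0\big]+q(\tau)(N+\bar\lambda)^2+\E\big[|\theta|^2;|M_\tau|>N_0\big].
\]
For smaller $t$, $\E^b|b_t|^2$ is bounded by a constant independent of $n$ and $\tau$. Apply Lemma~\ref{lem:basic}(i), let $n\to\infty$, and then let $\tau\to\infty$. We obtain
\[
\limsup_nV^n_{T_n}/T_n\le\tfrac12\E(\psi_\rho(\theta)+3\kappa)^2+\tfrac12\E\big[|\theta|^2;|\theta|\ge N_0\big].
\]
Letting $\kappa\to0$ and $N_0\to\infty$ proves the first claim.

For the second claim, start from $(\tau,y)$ and use Step 2 with a segment of length one and $\zeta<1/2$. By \eqref{eq:track}, $M$ reaches distance $1/2$ from $y$ with probability tending to one as $\tau\to\infty$.
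\end{proof}

\section{Integral Tests and Robust Growth}\label{sec:tests}

\subsection{Posterior Ambiguity: the Dini Test}

\begin{theorem}[Dini test]\label{thm:dini}
Consider the feedback set $\cB^\eps$ of Example~\ref{ex:post}.
\begin{itemize}
\item[(i)] If $\eps$ is Dini, then learning survives at every point of $\supp\mu$. If also $\mu\ne\delta_0$, then $\liminf_{T\to\infty}V_T/T>0$.
\item[(ii)] If $\eps$ is not Dini and $\mu$ satisfies \eqref{eq:LL}, then learning survives at no point, and $V_T/T\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) A nonincreasing Dini function tends to zero. Let $y\in\supp\mu$. By \eqref{eq:supp}, \eqref{eq:M} and Proposition~\ref{prop:energy} with $T=\infty$, we have $\sup_b\E^b_{\tau,y'}\sup_{t\ge\tau}|M_t-y'|\to0$ as $\tau\to\infty$ and $y'\to y$. The growth statement follows from Lemma~\ref{lem:basic}(ii).

(ii) Apply Proposition~\ref{prop:steer} with $c\equiv1$, $v_n=\eps\wedge1$, $\rho=\infty$ and any sequence $T_n\to\infty$.
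\end{proof}

For instance, the tolerance $\eps(t)=1/\log(e+t)$ vanishes and yet destroys all growth under a nondegenerate Gaussian prior. The same integral determines how much growth is lost.

\begin{theorem}[Growth rate under posterior ambiguity]\label{thm:rate}
Let $\eps_n$ be nonincreasing tolerances with $\eps_n(0)\to0$, and let $V^n$ be the corresponding values. Suppose that $T_n\to\infty$ and $\int_1^{T_n}\eps_n(t)\dd t/t\to\rho\in[0,\infty]$. Then
\[
\liminf_{n\to\infty}\frac{V^n_{T_n}}{T_n}\ge\frac12\int(|z|-\rho)_+^2\,\mu_0(\mathrm{d}z).
\]
If $\mu$ satisfies \eqref{eq:LL}, then $V^n_{T_n}/T_n$ converges to the right-hand side.
\end{theorem}
\begin{proof}
For the lower bound we may assume $\rho<\infty$. Fix $\tau>\max(1,t_0)$, and put $\rho_n:=\eps_n(0)+\int_1^{T_n}\eps_n(t)\dd t/t$. By \eqref{eq:M}, Proposition~\ref{prop:energy} and Minkowski's inequality,
\[
\E^b\big[|M_{T_n}|^2\,\big|\,\cF_\tau\big]\ge\Big(|M_\tau|-\rho_n-3\sqrt{(d+\ell(\tau,M_\tau))/\tau}\Big)_+^2 .
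\]
Truncate the right-hand side at a level $L$. By Lemma~\ref{lem:basic}(iii), its expectation may be computed under $\mP$ as $n\to\infty$, uniformly in $b$. Then let $\tau\to\infty$ and use $M_\tau\to\theta\in\supp\mu$ together with \eqref{eq:supp}. This gives
\[
\liminf_n\inf_b\E^b|M_{T_n}|^2\ge\E\big[L\wedge(|\theta|-\rho)_+^2\big].
\]
Let $L\to\infty$ and apply Lemma~\ref{lem:basic}(i).

The upper bound is Proposition~\ref{prop:steer} with $c\equiv1$ and $v_n=\eps_n\wedge1$. Indeed, $\psi_\rho(z)=(|z|-\rho)_+$, and replacing $[1,T_n]$ by $[\tau,T_n/\tau]$ changes the integral by at most $2\eps_n(0)\log\tau$.
\end{proof}

\subsection{Prior Ambiguity: the Log-log Test}

For $a\ge0$, let $\cM^a$ consist of all translates of priors in $\cM$ by vectors of norm at most $a$. Thus $\cM^0=\cM$.

\begin{theorem}[Log-log test]\label{thm:loglog}
For any nonempty set $\cM$ of priors satisfying \eqref{eq:escape}, the following are equivalent.
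\begin{itemize}
\item[(i)] $\cM$ satisfies \eqref{eq:LL}.
\item[(ii)] For every $a\ge0$, learning survives at every point for $\cB^{\cM^a}$.
\item[(iii)] For some $a>0$, learning survives at every point for $\cB^{\cM^a}$.
\end{itemize}
In this case $\liminf_{T\to\infty}V_T/T>0$ for each of the feedback sets $\cB^{\cM^a}$, $a\ge0$.
\end{theorem}
\begin{proof}
Assume (i). Translating a prior by $h$ turns its estimator into $\beta^\nu(t,y-h)+h$. Hence every model of $\cB^{\cM^a}$ satisfies $|b_t-M_t|\le\Delta_{N+a}(t)$ while $|M_t|\le N$. Start from $(\tau,y')$ with $|y'|<N-1$. Until $M$ leaves $D(0,N)$, \eqref{eq:M} gives
\[
|M_t-y'|\le\int_\tau^\infty\Delta_{N+a}(s)\frac{\mathrm{d}s}s+\xi_\tau .
\]
By Lemma~\ref{lem:LL}, the right-hand side tends to zero in probability, uniformly over models. This proves (ii), and Lemma~\ref{lem:basic}(ii) gives positive growth. Clearly (ii) implies (iii). Now assume (iii). By Lemma~\ref{lem:LL}, it suffices to show that each $\Delta_N$ is Dini.

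\noindent\textbf{Step 1: Available velocities.} Fix $y$, put $U:=D(y,a/2)$, and consider the functions
\[
t\mapsto\beta^\nu(t,y')-y',\qquad\nu\in\cM,\ y'\in U .
\]
They are continuous and uniformly bounded on $[1,\infty)$. Let $C_U(t)$ be the set of their values at $t$. Let $(w_k)$ be a countable subfamily that is dense for locally uniform convergence. For $y''\in U$, translating $\nu$ by $y''-y'$ shows that
\[
y''+C_U(t)\subset\cB^{\cM^a}(t,y'').
\]

\noindent\textbf{Step 2: The diameter of $C_U$ is Dini.} Let $k(t)$ be a Borel choice of indices and put $w(t):=w_{k(t)}(t)$. From $(\tau,y)$, use the drift $M_t+w(t)$ until $M$ leaves $U$, and a fixed $\beta^\nu$ afterwards. By Step 1 this is a model. By (iii), for large $\tau$ there is a positive probability that $M$ never leaves $U$. On that event,
\[
M_t-y=\int_\tau^tw(s)\frac{\mathrm{d}s}s+\int_\tau^t\frac{\mathrm{d}W_s}s\qquad\text{for all }t\ge\tau .
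\]
Since $\xi_\tau<\infty$, the deterministic integrals $\int_1^tw(s)\dd s/s$ are bounded in $t$.

Fix a coordinate $i$, and let $o_i(t):=\sup_kw^i_k(t)-\inf_kw^i_k(t)$. Take the first index that comes within $1/t$ of the supremum, and do the same for the infimum. This gives two Borel choices $w_+,w_-$ with $w^i_+(t)-w^i_-(t)\ge o_i(t)-2/t$. Both have bounded integrals, so $o_i$ is Dini. Hence $\operatorname{diam}C_U\le\sum_io_i$ is Dini.

\noindent\textbf{Step 3: From diameter to size.} Let $N\ge R$, with $R$ as in \eqref{eq:escape}. Cover $\bar D(0,N)$ by finitely many balls $U_j$ of radius $a/2$ centred in it. If two balls overlap, their sets $C_{U_j}(t)$ intersect. As $\bar D(0,N)$ is connected,
\[
\operatorname{diam}\{\beta^\nu(t,y)-y:\nu\in\cM,\ |y|\le N\}\le\sum_j\operatorname{diam}C_{U_j}(t).
\]
It remains to find one small element of this set. Fix $\nu\in\cM$ and cover $D(0,R)$ by at most $Ct^{d/2}$ balls of radius $t^{-1/2}$ centred in it. One of them has $\nu$-mass at least $t^{-d/2}/C'$. At its centre, Lemma~\ref{lem:jensen} gives $|\beta^\nu(t,y)-y|\le C''\sqrt{(1+\log t)/t}$, which is Dini. Hence $\Delta_N$ is Dini.
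\end{proof}

\begin{remark}\label{rem:fade}
If $m_N(r)>0$ for all $N$ and $r$, then $\lambda_N\to0$ by Lemma~\ref{lem:jensen}. All posteriors then concentrate at the observed average, and $\cB^\cM(t,y)$ shrinks to $\{y\}$, locally uniformly in $y$. In this sense ambiguity fades. The gap between this positivity and \eqref{eq:LL} is due to time consistency.

The translations cannot be dropped from (iii). A single prior $\mu$ of full support always learns, by Theorem~\ref{thm:dini}(i) with $\eps=0$, whether or not it satisfies \eqref{eq:LL}. The next example shows that this already fails for finite sets.
\end{remark}

\begin{example}[Three priors of full support]\label{ex:three}
Let $d=1$ and $\Lambda_{k,j}:=4^{-k}(\mathbb Z+j/3)$ for $j=0,1,2$, so that $\Lambda_{k,j}\subset\Lambda_{k+1,j}$. Let $\nu_j$ be proportional to
\[
\sum_{k\ge1}\alpha_k\sum_{z\in\Lambda_{k,j}}e^{-z^2}\delta_z ,
\]
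where the weights $\alpha_k\in(0,8^{-k})$ are chosen inductively.

Suppose that $\alpha_1,\dots,\alpha_k$ are fixed, and put $r=4^{-k}$. For $|y|\le k$, each of the intervals $y\pm[r/12,5r/12]$ contains a point $z$ of some $\Lambda_{k,j}$. All other points of that lattice are at distance at least $7r/12$ from $y$. So there is $\tau_k\ge k$ such that, for $t\ge\tau_k$ and all these $y$, the estimator of $\nu_j$ truncated at level $k$ is within $r/48$ of $z$. Require the later weights to be so small that they change these estimators by less than $r/48$ on $[\tau_k,\tau_ke^{24/r}]\times[-k,k]$.

For $\cM=\{\nu_0,\nu_1,\nu_2\}$, the set $\cB^\cM(t,y)$ then contains $[y-r/24,y+r/24]$ on this rectangle. By \eqref{eq:M}, the drift $M_t+r/24$ moves $M$ by one unit during this time interval, up to an error $\xi_{\tau_k}$. Thus learning survives at no point, although ambiguity fades.
\end{example}

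\section{Examples under Different Choices of the Prior Ambiguity Set}\label{sec:examples}

In this section $\mu$ has a continuous positive density $f$, and no translations are added.

\subsection{Wasserstein and Divergence Balls: a Classification}

The adversary's basic move is to empty a ball of the prior, except for a small island. For $\kappa\in(0,1/6)$ and a unit vector $u$, put
\[
z_u:=y+(1-3\kappa)ru,\qquad A_u:=D(z_u,\kappa r),\qquad H_u:=D(y,r)\setminus A_u .
\]

\begin{lemma}\label{lem:hole}
Given $N$ and $\kappa$, there is $t_1$, independent of $\cM$, with the following property. Let $\mu\in\cM$, $t\ge t_1$, $|y|\le N$ and $0<r\le1$. Suppose that for each unit vector $u$ some $\nu\in\cM$ satisfies $\nu(A_u)\ge\mu(A_u)$ and $\nu(H_u)\le e^{-t}$. Then
\[
\bar D\big(\beta(t,y),((1-5\kappa)r-t^{-1/3})_+\big)\subset\cB^\cM(t,y).
\]
\end{lemma}
\begin{proof}
We may assume $r\ge t^{-1/3}$ and $t\ge1$. As $A_u\subset D(y,(1-2\kappa)r)$ and $\mu(A_u)\ge t^{-d/3}/C$,
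\[
e^{\ell^\nu(t,y)}\le Ct^{d/3}e^{t(1-2\kappa)^2r^2/2}.
\]
On $H_u$ we have $|z-z_u|\le2r$. Outside $D(y,r)$ we have $|z-z_u|\le2|z-y|$, and $se^{-ts^2/2}$ decreases for $s\ge r$. Hence
\[
\int_{A_u^c}|z-z_u|e^{-t|z-y|^2/2}\nu(\mathrm{d}z)\le2re^{-t}+2re^{-tr^2/2}\le4re^{-tr^2/2}.
\]
It follows that $|\beta^\nu(t,y)-z_u|\le\kappa r+4Crt^{d/3}e^{-\kappa t^{1/3}}\le2\kappa r$ for large $t$. So $u\cdot(\beta^\nu(t,y)-y)\ge(1-5\kappa)r$. As $u$ is arbitrary, the closed convex set $\cB^\cM(t,y)$ contains $\bar D(y,(1-5\kappa)r)$. Finally, Lemma~\ref{lem:jensen} with radius $t^{-1/2}$ gives $|\beta(t,y)-y|\le t^{-1/3}$ for large $t$.
\end{proof}

Let $W_p$ denote the Wasserstein distance. Let $\phi:(0,\infty)\to[0,\infty)$ be convex with $\phi(1)=0$, and put $\phi(0):=\phi(0+)\in[0,\infty]$. The $\phi$-divergence ball of radius $\eta$ consists of all $\nu\ll\mu$ with $\int\phi(\mathrm{d}\nu/\mathrm{d}\mu)\dd\mu\le\eta$.

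\begin{theorem}[Classification]\label{thm:balls}
Let $\mu$ be sub-Gaussian with a continuous positive density, and consider $\cB^\cM$.
\begin{itemize}
\item[(i)] Let $\cM=\{\nu:W_p(\nu,\mu)\le\eta\}$, with $1\le p\le\infty$ and $\eta>0$. Then learning survives at no point, and $V_T/T\to0$.
\item[(ii)] Let $\cM$ be the $\phi$-divergence ball of radius $\eta\in(0,\phi(0))$. If
\begin{equation}\label{eq:phi}
\int^\infty\frac{\mathrm{d}t}{t\,\phi(e^{-t})^{1/d}}<\infty ,
\end{equation}
then learning survives at every point, and $\liminf_TV_T/T>0$. Otherwise it survives at no point, and $V_T/T\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) First moments are bounded on $\cM$, so \eqref{eq:escape} holds. Take $\kappa=1/10$ and $r=\eta\wedge1$. Push the $\mu$-mass of $H_u$ radially onto the sphere $|z-y|=r$. No point moves by more than $r$, so the resulting prior is in $\cM$. By Lemma~\ref{lem:hole}, Proposition~\ref{prop:steer} applies with $c\equiv1$, $\rho=\infty$ and
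\begin{equation}\label{eq:speed}
v(t)=(r/2-t^{-1/3})_+\mathbf 1_{\{t\ge t_1\}}.
\end{equation}

(ii) The function $\phi$ is nonincreasing on $[0,1]$. By Jensen's inequality, $\mu(A)\phi(\nu(A)/\mu(A))\le\eta$ for $\nu\in\cM$. Consequently, for $q\in(0,1)$,
\begin{equation}\label{eq:mass}
\mu(A)\phi(q)>\eta\quad\Longrightarrow\quad\nu(A)>q\mu(A)\ \text{ for all }\nu\in\cM .
\end{equation}
Since $\eta<\phi(0)$, a large ball $A$ and a small $q$ give \eqref{eq:escape}.

There is $k>0$ with $\mu(D(y,r))\ge kr^d$ for $|y|\le N$ and $r<1$. If $kr^d\phi(e^{-t})>\eta$ and $kr^d\ge e^{1-t}$, then \eqref{eq:mass} gives $m_N(r)\ge e^{1-2t}$. Therefore, for large $t$,
\[
\omega_N(2t)\le C\big(\phi(e^{-t})^{-1/d}+e^{-t/d}\big).
\]
By \eqref{eq:omega}, condition \eqref{eq:phi} implies \eqref{eq:LL}, and Theorem~\ref{thm:loglog} applies.

Suppose that \eqref{eq:phi} fails, and take $\kappa=1/10$. Let $\mathrm{d}\nu/\mathrm{d}\mu$ equal $e^{-t}$ on $H_u$ and a normalizing constant $\alpha$ elsewhere, so that $1\le\alpha\le(1-\mu(H_u))^{-1}$. For $|y|\le N$ and $r\le1$, the divergence of $\nu$ is at most $Cr^d\phi(e^{-t})+\phi(\alpha)$. This is at most $\eta$ for
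\[
r=r(t):=r_0\min\{1,\phi(e^{-t})^{-1/d}\},
\]
provided $r_0=r_0(N)$ is small. As $r(t)$ is not Dini, neither is the function \eqref{eq:speed}. We conclude as in (i).
\end{proof}

\begin{remark}
Condition \eqref{eq:phi} fails whenever $\phi(0)<\infty$. This covers the Kullback--Leibler, Pearson $\chi^2$, Hellinger and total variation divergences. It holds for the reverse Kullback--Leibler divergence, $\phi(x)=x-1-\log x$. Contamination classes $\{(1-\eta)\mu+\eta\nu\}$ with $\eta<1$ satisfy \eqref{eq:LL} directly.

Now take $\phi(x)=\log\log(e/x)$ for $x\le1$ and $\phi(x)=x-1$ for $x\ge1$. By \eqref{eq:mass}, $m_N(r)>0$, so ambiguity fades as in Remark~\ref{rem:fade}. Yet \eqref{eq:phi} fails, and the robust growth rate is zero.
\end{remark}

\subsection{Wasserstein Balls: the Price of Time Consistency}

Let $V_T^{\rm pre}$ be the pre-committed value, obtained by restricting the infimum in \eqref{eq:value} to the Bayesian models $\beta^\nu$, $\nu\in\cM$. This is the type of criterion used by \citet{BCLL25}. For $1\le p<\infty$, put
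\[
K:=\int_{D(0,1)}(1-|x|)^p\dd x,\qquad c(y):=(Kf(y))^{-1/(d+p)} .
\]

\begin{theorem}[Growth rate under Wasserstein ambiguity]\label{thm:wass}
Let $f$ be continuous with $0<f(y)\le Ce^{-|y|^2/C}$, let $1\le p<\infty$, and let $t_0>0$. Let $V^n$ and $V^{n,\rm pre}$ be the values for the $W_p$-ball $\cM_n$ of radius $\eta_n>0$ around $\mu$. If
\[
\eta_n\to0,\qquad T_n\to\infty,\qquad\eta_n^{p/(d+p)}\log T_n\to\rho\in[0,\infty],
\]
then
\[
\frac{V^n_{T_n}}{T_n}\to\Gamma_c(\rho)=\frac12\int\inf_{d_c(y,z)\le\rho}|z|^2\,\mu_0(\mathrm{d}y),\qquad\frac{V^{n,\rm pre}_{T_n}}{T_n}\to\frac12\int|y|^2\,\mu_0(\mathrm{d}y).
\]
\end{theorem}
\begin{proof}
Put $s_n:=\eta_n^{p/(d+p)}$ and fix $\kappa\in(0,1/6)$. As $r\to0$, locally uniformly in $y$,
\begin{equation}\label{eq:cost}
J(y,r):=\int_{D(y,r)}(r-|z-y|)^pf(z)\dd z=(1+o(1))\Big(\frac r{c(y)}\Big)^{d+p}.
\end{equation}
Also, $e^{-t|z-y|^2/2}$ times any polynomial in $z$ is Lipschitz. Since $W_1\le W_p$, the moments of $\nu_{t,y}$ converge to those of $\mu_{t,y}$ at each state, uniformly over $\nu\in\cM_n$. In particular, Lemma~\ref{lem:basic}(iii) applies.

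\noindent\textbf{Step 1: The pre-committed value.} In the Bayesian model of $\nu$ we have $\theta\sim\nu_{t_0,y_0}$ and $\E^b|b_t|^2\le\E^b|\theta|^2$. Moreover $M_T\to\theta$ in $L^2$, uniformly over $\nu\in\bigcup_n\cM_n$. Lemma~\ref{lem:basic}(i) gives the second limit.

\noindent\textbf{Step 2: Upper bound.} Let $|y|\le N$ and $r=(1-\kappa)c(y)s_n$. Push the mass of $H_u$ radially onto the sphere $|z-y|=r$. By \eqref{eq:cost}, the resulting prior satisfies $W_p(\nu,\mu)^p\le J(y,r)\le\eta_n^p$ for large $n$. For such $n$, Lemma~\ref{lem:hole} gives the inclusion required in Proposition~\ref{prop:steer} with
\[
v_n(t)=\big((1-6\kappa)s_n-C_Nt^{-1/3}\big)_+\mathbf 1_{\{t\ge t_1\}}.
\]
For the remaining $n$ take $v_n=0$. For $\tau\ge t_1$,
\[
\liminf_n\int_\tau^{T_n/\tau}v_n(t)\frac{\mathrm{d}t}t\ge(1-6\kappa)\rho-3C_N\tau^{-1/3}.
\]
The left-hand side is nonincreasing in $\tau$, so it is at least $(1-6\kappa)\rho$ for every $\tau$. Hence $\limsup_nV^n_{T_n}/T_n\le\Gamma_c((1-6\kappa)\rho)$, and we let $\kappa\to0$. It remains to prove the lower bound for $\rho<\infty$.

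\noindent\textbf{Step 3: A speed limit.} Mass that starts at $z\in D(y,r)$ and ends outside this ball travels at least $r-|z-y|$. So every $\nu\in\cM_n$ satisfies
\[
\eta_n^p\ge J(y,r)-r^p\nu(D(y,r)).
\]
By \eqref{eq:cost}, there are $k,r_0>0$, independent of $n$, such that $\nu(D(y,r))\ge kr^d$ whenever $|y|\le N$ and $(1+\kappa)c(y)s_n\le r\le r_0$. Apply Lemma~\ref{lem:jensen} with $r=\max\{(1+\kappa)c(y)s_n,t^{-1/2}\}$. For all large $n$ and $t$ we obtain
\begin{equation}\label{eq:limit}
|b-y|\le(1+\kappa)c(y)s_n+t^{-1/3}\qquad\text{for }b\in\cB^{\cM_n}(t,y),\ |y|\le N .
\end{equation}

Take any model and a large $\tau$. We work on the event $\{\xi_\tau\le\tau^{-1/3}\}$, whose probability is at least $1-4d\tau^{-1/3}$. Suppose that $M$ stays in $\bar D(0,N)$ on an interval $[t',t'']\subset[\tau,\infty)$. By \eqref{eq:limit}, $b_t-M_t$ is within $t^{-1/3}$ of its projection $w_t$ onto $\bar D(0,(1+\kappa)c(M_t)s_n)$. By \eqref{eq:M}, the path $x_t:=M_{t'}+\int_{t'}^tw_s\dd s/s$ stays within $5\tau^{-1/3}$ of $M_t$. For large $\tau$ we then have $c(M_t)\le(1+\kappa)c(x_t)$ and $d_c(x_t,M_t)\le\kappa$. Consequently,
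\begin{equation}\label{eq:length}
d_c(M_{t'},M_{t''})\le(1+\kappa)^2s_n\log(t''/t')+\kappa .
\end{equation}

\noindent\textbf{Step 4: Lower bound.} By the bound on $f$, for large $N$ each connected component of the sphere $\{|y|=N\}$ has $d_c$-diameter at most $\kappa$. Fix such an $N$, and suppose that $|M_\tau|<N$. Let $t^*$ be the first time at which $|M|$ attains its minimum over $[\tau,T_n]$.

If $M$ does not meet the sphere during $[\tau,t^*]$, apply \eqref{eq:length} to this interval. Otherwise apply it before the first visit and after the last visit. These two visits are to the same component. This is clear for $d\ge2$, and for $d=1$ it holds because $M$ does not vanish on $[\tau,t^*)$. In either case, for large $n$,
\[
d_c(M_\tau,M_{t^*})\le\rho':=(1+\kappa)^2\rho+4\kappa .
\]
Hence $|M_{T_n}|\ge|M_{t^*}|\ge\psi_{\rho'}(M_\tau)$. By Lemma~\ref{lem:basic}(iii),
\[
\liminf_n\inf_b\E^b|M_{T_n}|^2\ge\E\big[\psi_{\rho'}(M_\tau)^2;|M_\tau|<N\big]-4dN^2\tau^{-1/3}.
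\]
Let $\tau\to\infty$, then $N\to\infty$, and then $\kappa\to0$. Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Time-consistent ambiguity allows the adversary to move the investor's estimator. For regular priors, learning survives precisely when the total distance that it can cover is finite. For posterior ambiguity this is the Dini condition on the tolerance, and any polynomial decay satisfies it. For sets of priors, up to small translations, it is the log-log condition on the mass of small balls. Wasserstein and Kullback--Leibler balls violate that condition. This gives a precise long-horizon form to the concern of \citet{BCLL25} about rectangular ambiguity. Reverse Kullback--Leibler balls and contamination classes, on the other hand, combine robustness, time consistency and learning.

The statements about survival of learning do not involve preferences. The growth rates are proved for logarithmic utility and are asymptotic in the horizon. Their analogues for power utility, and the log-log test for observation models other than Brownian motion with drift, are not treated here.

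\end{document}
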